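\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\Vol}{{\sf Vol}}

\title{A Short Proof of Concentration Under Mean Shift Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xiang and Chen that one mean shift step with bandwidth $\tau$ raises the density at local modes, lowers it at local minima, and adds mass to upper level sets, each by order $\tau^2$. The first two conclusions come from one Jacobian determinant. The third comes, with its original constant, from Taylor's inequality and one use of the divergence theorem. As originally printed, the theorem allows bandwidths for which it is false and leaves a positivity hypothesis unstated. We prove it under explicit corrected conditions and show by examples why the corrections are needed.
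\end{abstract}

\section{Introduction}

A noisy sample is often easier to analyze after each observation has been moved a little toward the high density regions. The mean shift does this by sending $x$ to $x+t\nabla f(x)/f(x)$, where $f$ is a density or a density estimate and $t$ is proportional to the squared bandwidth. For example, when $f$ is the standard normal density on the line, $x$ is sent to $(1-t)x$. For small $t$, the density of the data at the mode is then divided by $1-t$, and the level set $[-a,a]$ absorbs two adjacent intervals of length about $ta$.

Xiang and Chen \cite{XC} extended both observations to a general smooth $f$ in any dimension. Their main result, \cite[Theorem 6]{XC}, gives two-sided bounds on the change in density at local modes and minima, and a lower bound on the mass gained by a level set. At a mode, their proof compares the preimage of a small ball with an inner and an outer ball. For level sets, it uses a bound on the reach from \cite{CGW}, a rolling ball, an estimate of the angle between two gradients, the law of cosines, and a comparison of the areas of parallel surfaces.

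{\bf Our Contributions.}
We prove all three conclusions without this geometry. Modes and minima are handled together by an exact formula for the shifted density. For a level set, we decide whether a shifted point has entered the set by estimating the \emph{value} of $f$ there, so its position relative to the boundary is never needed. This shows that a collar around the set is absorbed, and the divergence theorem bounds the volume of the collar. The same estimate shows that no mass leaves the level set, which is used without proof in \cite{XC}. Our inequalities are those of \cite[Theorem 6]{XC}. Our bandwidth ranges are smaller, because the inequalities fail on the printed ones.

{\bf Related Work.}
The mean shift goes back to \cite{FH,Cheng}, and its ascent property for kernel estimators to \cite{CM}. A single step also appears in data sharpening \cite{CH}. We know of no proof of the concentration theorem other than the one in \cite{XC}, from which we keep the idea of absorbing a collar of width proportional to $\tau^2$. Our tools are all classical. Sonoda and Murata \cite{SM} study denoising maps through the change of variables formula. Taylor's inequality is the usual way to analyze a gradient step \cite{Nesterov}, and Arias-Castro and Qiao \cite{AQ} apply it, with the normalized gradient field, to hill-climbing algorithms. The bound on the gradient of a nonnegative function in \eqref{eq::half} is Glaeser's inequality \cite{Glaeser}. Our volume estimate adapts the standard proof of the trace inequality \cite[Section 1.5]{Grisvard}.

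{\bf Outline.}
Section~\ref{sec::review} recalls the mean shift operator, and Section~\ref{sec::theory} states the results. Section~\ref{sec::examples} gives the examples that force the corrections, and Section~\ref{sec::discussion} closes with some remarks. The complete proofs are in the appendix and do not depend on the examples.

\section{Review of the Mean Shift Operator}\label{sec::review}

Let $P$ be a distribution on $\R^d$ whose density $p$ vanishes outside a compact set $\K$. Let $f\geq0$ be a nonconstant $C^2$ function. We regard $f$ as defined on all of $\R^d$, as a kernel estimator is; a function given only on $\K$ is first extended. For a bandwidth $\tau>0$ and a fixed kernel constant $c>0$, the \emph{generalized mean shift}, written $\mathbb M_{f,\tau}$ in \cite{XC}, is
$$
T(x)=x+t\,\frac{\nabla f(x)}{f(x)},\qquad t=c\tau^2 .
$$
Where $f(x)=0$, we put $T(x)=x$. The shifted distribution is $S(A)=P(T^{-1}(A))$. As in \cite{XC}, its density at a point means
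$$
s(x)=\lim_{\epsilon\to0}\frac{S(B(x,\epsilon))}{\Vol(B(x,\epsilon))}.
$$
The \emph{population mean shift} is the case $f=p$. There we write $h$ for $\tau$ and $Q$ for $S$.

\section{Theoretical Results}\label{sec::theory}

Let $\|f\|_{\ell,\infty}$ be the largest supremum norm of a partial derivative of $f$ of order $\ell$, and put
$$
H=d\,\|f\|_{2,\infty}.
$$
For $\lambda>0$, let $L_\lambda=\{x: f(x)\geq\lambda\}$, and let $\delta(x)$ be the distance from $x$ to $L_\lambda$. We write $\Vol_{d-1}$ for surface measure. The assumptions are those of \cite{XC}.
\begin{itemize}
\item[(A1)] $\|f\|_{\ell,\infty}$ is finite for $\ell=0,1,2$.
\item[(A2)] The Hessian $\nabla\nabla f$ is nonsingular at every critical point of $f$ in $\K$.
\item[(A3)] $\|\nabla f\|\geq g_0>0$ on $\partial L_\lambda$.
\end{itemize}
Under (A2) there are finitely many critical points in $\K$, so the smallest absolute value $\lambda_{\min}$ of a Hessian eigenvalue at these points is positive.

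\subsection{Concentration for the Population Mean Shift}

We begin with the case in which the data are shifted along their own density.

\begin{theorem}\label{thm::pop}
Let $f=p$ satisfy (A1) and (A3). If $ch^2\leq\lambda/(2H)$, then
$$
Q(L_\lambda)-P(L_\lambda)\geq c\,h^2\,\frac{g_0}{6\sqrt2}\,\Vol_{d-1}(\partial L_\lambda).
$$
\end{theorem}

This is the bound that results from the substitution $\rho_0=\lambda/2$ prescribed in \cite{XC}. The formula printed in \cite[Theorem 1]{XC} has an extra factor $1/\lambda$. That factor is a misprint: dilating the data and the bandwidth by $a$ would multiply the printed right side by $a^d$ and leave the left side unchanged. The population result for modes and minima, \cite[Theorem 2]{XC}, corresponds to taking $f=p$ on $\K$ in the next theorem.

\subsection{Concentration for the Generalized Mean Shift}

The main theorem allows $f$ to be unrelated to $p$.

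\begin{theorem}[{\cite[Theorem 6]{XC}}, with corrected conditions]\label{thm::main}
Let $f$ satisfy (A1).
\begin{itemize}
\item {\bf Local modes and minima.} Assume (A2), $f\geq f_0>0$ on $\K$, and $c\tau^2\leq f_0/(2H)$. Let $m$ be a local mode or local minimum of $f$ at which $p$ is positive and continuous. Then
\begin{equation}\label{eq::exact}
\frac{s(m)}{p(m)}=\det\left(I+c\tau^2\,\frac{\nabla\nabla f(m)}{f(m)}\right)^{-1}.
\end{equation}
With $c_1=c\lambda_{\min}/(2\|f\|_{0,\infty})$ and $c_2=2^{d+1}cH/f_0$, we have
\begin{align*}
0<c_1\tau^2&\leq \frac{s(m)}{p(m)}-1\leq c_2\tau^2&&\text{at a local mode,}\\
0<c_1\tau^2&\leq 1-\frac{s(m)}{p(m)}\leq c_2\tau^2&&\text{at a local minimum.}
\end{align*}
\item {\bf Level sets.} Assume (A3), and that $p(x)\geq\rho_0>0$ whenever $0<\delta(x)\leq\epsilon_0$. If
\begin{equation}\label{eq::range}
c\tau^2\leq\min\left\{\frac{\lambda}{2H},\ \frac{3\lambda\epsilon_0}{g_0}\right\},
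\end{equation}
then
\begin{equation}\label{eq::gain}
S(L_\lambda)-P(L_\lambda)\geq\rho_0\,c\,\tau^2\,\frac{g_0}{3\sqrt2\,\lambda}\,\Vol_{d-1}(\partial L_\lambda).
\end{equation}
\end{itemize}
\end{theorem}

Two hypotheses of the first part are only implicit in \cite{XC}. Continuity of $p$ at $m$ is used there to evaluate the mass of a small ball. Positivity of $f$ on $\K$ is needed there for the operator to be defined on all of $\K$, and compactness then gives $f_0$. The level set part needs neither hypothesis, nor (A2).

The substantive change is in the bandwidth. For modes and minima, \cite{XC} allows $t<2f(m)/\lambda_{\min}$. For level sets, the statement there has no restriction, and the proof imposes
\begin{equation}\label{eq::old}
t\leq\min\left\{\frac{3\sqrt2\,\lambda}{\|f\|_{2,\infty}},\ \frac{3\sqrt2\,\lambda\epsilon_0}{g_0}\right\}.
\end{equation}

\section{Examples}\label{sec::examples}

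We now show that these original conditions do not suffice.

{\bf Overshooting.}
Let $d=1$, $f\propto e^{-x^2/2}$, and $p=f$ on $\K=[-2,2]$. Then $T(x)=(1-t)x$ and $\lambda_{\min}=\|f\|_{2,\infty}=f(0)$. The original range at the mode contains $t=1$, where $S$ is a point mass. At $t=2$ we have $S=P$, so \eqref{eq::gain} fails. Yet $t=2$ satisfies \eqref{eq::old} for $L_\lambda=[-\frac12,\frac12]$, $g_0=\lambda/2$ and $\epsilon_0=1$.

{\bf Distant Preimages.}
Let $\K$ be the unit disc in $\R^2$ and $f=p\propto1+\eta-\|x\|^2$ on $\K$, where $\eta\geq0$. If $\eta<2t<1$, the whole circle $\|x\|^2=1+\eta-2t$ is sent to the mode $0$. Since $T$ is Lipschitz near this circle, $S(B(0,\epsilon))$ is at least a constant times $\epsilon$ for small $\epsilon$, and $s(0)=\infty$. For $\eta=0$ this happens at every small bandwidth. So positivity of $f$ on $\K$ cannot be dropped, and the range must shrink with $f_0$.

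{\bf Dimension.}
Let $f(x)=\exp(-x^\top\Sigma x/2)$, where $\Sigma=\mathbf 1\mathbf 1^\top+\eta I$ and $\eta>0$ is small. Writing $u=x^\top\Sigma x$, we have $|\partial_i\partial_jf|\leq(1+\eta)(1+u)e^{-u/2}\leq2$. Take $\lambda=1/2$, $t=3/d$, and $P$ uniform on a large ball containing $L_\lambda$. The map $T=I-t\Sigma$ is linear, and $|\det T|\to2$ as $\eta\to0$. Hence $S(L_\lambda)\leq P(L_\lambda)/|\det T|<P(L_\lambda)$, although $t\leq12\lambda/H$. So the first restriction in \eqref{eq::range}, including its dependence on $d$, is optimal up to an absolute constant.

{\bf Holes.}
Let $L_\lambda\subset\R^2$ be a smooth compact connected region with two holes. For small $\epsilon_0$, let $P$ be uniform on $\{\delta\leq\epsilon_0\}$, with density $\rho_0$. By Steiner's formula, the total mass outside $L_\lambda$ is $\rho_0(\epsilon_0\Vol_1(\partial L_\lambda)-\pi\epsilon_0^2)$. This is less than the gain that \eqref{eq::gain} asserts at $t=3\sqrt2\lambda\epsilon_0/g_0$. So the constant $3$ in \eqref{eq::range} cannot be raised to $3\sqrt2$.

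\section{Discussion}\label{sec::discussion}

The concentration produced by one mean shift step has two elementary sources: the Jacobian of the step at a critical point, and the increase of $f$ along the step near a level set. The shape of the level set enters only through the divergence of $\nabla f/\|\nabla f\|$, which the Hessian controls directly. We have not determined the best absolute constants in the bandwidth ranges. The perturbation result \cite[Theorem 7]{XC} is a separate statement and is not treated here.

\appendix

\section{Proof of Theorem~\ref{thm::main}}

The entries of $\nabla\nabla f$ are bounded by $H/d$, so its operator norm and its trace are bounded by $H$. Hence $\nabla f$ is $H$-Lipschitz, and for all $x,y$,
\begin{equation}\label{eq::taylor}
|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\leq\tfrac12H\|y-x\|^2 .
\end{equation}

\subsection{Density at Local Modes and Minima}

Put $a=\lambda_{\min}/\|f\|_{0,\infty}$ and $b=H/f_0$, so that $tb\leq\frac12$. Since $\nabla f(m)=0$, every $x\in\K$ satisfies $\|T(x)-x\|\leq tb\|x-m\|$, and therefore
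\begin{equation}\label{eq::local}
\|x-m\|\leq2\|T(x)-m\|.
\end{equation}
Moreover, $T(m)=m$ and $DT(m)=I+t\nabla\nabla f(m)/f(m)$. The eigenvalues of this matrix are $1-t\mu_i$ at a mode and $1+t\mu_i$ at a minimum, with $a\leq\mu_i\leq b$. They are positive, so $T$ is a $C^1$ diffeomorphism on a neighborhood $U$ of $m$. By \eqref{eq::local}, a small enough ball around $m$ receives mass only from $U$. On that ball, by change of variables, $S$ has the density $(p/|\det DT|)\circ(T|_U)^{-1}$. This density is continuous at $m$, which proves \eqref{eq::exact}.

Let $R=s(m)/p(m)$ at a mode and $R=p(m)/s(m)$ at a minimum. By \eqref{eq::exact}, $R$ is $\prod_i(1-t\mu_i)^{-1}$ or $\prod_i(1+t\mu_i)$. In both cases each factor lies in $[1+ta,1+2tb]$. As $ta\leq2tb\leq1$,
$$
c_1\tau^2=\frac{ta}{2}\leq1-\frac1R\leq R-1\leq(1+2tb)^d-1\leq2^{d+1}tb=c_2\tau^2 .
$$
This chain contains both pairs of bounds. \hfill$\square$

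\subsection{Probability Mass in Level Sets}\label{sec::pf::level}

Write $L=L_\lambda$ and $g=\|\nabla f\|$, and define the collar
$$
C=\{x:0<\delta(x)<r\},\qquad r=\frac{tg_0}{3\lambda}.
$$
By \eqref{eq::range}, $Hr\leq g_0/6$ and $r\leq\epsilon_0$. In particular $p\geq\rho_0$ on $C$, so $\overline C\subset\K$ is compact.

{\bf The shift sends $L\cup C$ into $L$.}
Each $x\in C$ is within distance $r$ of a point $y\in\partial L$, where $f(y)=\lambda$ and $g(y)\geq g_0$. The Lipschitz bound on $\nabla f$ and \eqref{eq::taylor} give, on $C$,
\begin{equation}\label{eq::collar}
g\geq\tfrac56g_0\geq5Hr,\qquad \lambda-f\leq gr+\tfrac12Hr^2\leq\tfrac{11}{10}gr .
\end{equation}
Next apply \eqref{eq::taylor} with $y=x-\nabla f(x)/H$. Since $f(y)\geq0$, we get, on $C$,
\begin{equation}\label{eq::half}
f\geq\frac{g^2}{2H}\geq\tfrac52gr>\lambda-f,\qquad\text{so}\qquad f>\frac\lambda2 .
\end{equation}
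Thus $f\geq tH$ on $L\cup C$, and on this set \eqref{eq::taylor} with $y=T(x)$ gives
$$
f\circ T-f\geq\frac{tg^2}{f}\left(1-\frac{tH}{2f}\right)\geq\frac{tg^2}{2f}.
$$
The right side is nonnegative, so $T(L)\subset L$. On $C$ it is at least $\frac{t}{2\lambda}\cdot\frac56g_0\cdot g=\frac54gr$, which exceeds $\lambda-f$ by \eqref{eq::collar}. So $T(C)\subset L$ as well, and
\begin{equation}\label{eq::mass}
S(L)-P(L)\geq P(C)\geq\rho_0\Vol(C).
\end{equation}

{\bf The volume of $C$.}
We use the divergence theorem in its usual form \cite{EG}: if $\Omega$ is an open set with $C^1$ boundary and outer unit normal $n$, and $W$ is a compactly supported Lipschitz vector field on $\overline\Omega$, then $\int_{\partial\Omega}W\cdot n=\int_\Omega\operatorname{div}W$.

By (A3), $\Omega=\{f<\lambda\}$ has $C^1$ boundary $\partial L$, with outer normal $\nu=\nabla f/g$. By \eqref{eq::collar}, the field $\nu$ is $C^1$ near $\overline C$, and on $C$,
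$$
|\operatorname{div}\nu|=\frac{|\Delta f-\nu^\top(\nabla\nabla f)\nu|}{g}\leq\frac{2H}{g}\leq\frac{2}{5r}.
$$
Take $W=(r-\delta)\nu$ on $\overline C$ and $W=0$ on the rest of $\overline\Omega$. Since $\delta$ is $1$-Lipschitz, $W$ is Lipschitz and
$$
r\,\Vol_{d-1}(\partial L)=\int_C\bigl(-\nabla\delta\cdot\nu+(r-\delta)\operatorname{div}\nu\bigr)\leq\tfrac75\Vol(C)\leq\sqrt2\,\Vol(C).
$$
Substituting this into \eqref{eq::mass}, with $r=c\tau^2g_0/(3\lambda)$, gives \eqref{eq::gain}. \hfill$\square$

\section{Proof of Theorem~\ref{thm::pop}}

In Appendix~\ref{sec::pf::level}, the hypotheses involving $\epsilon_0$ serve only to ensure that $p\geq\rho_0$ on $C$, and they play no part in \eqref{eq::half}. When $f=p$, inequality \eqref{eq::half} supplies this bound with $\rho_0=\lambda/2$. Then \eqref{eq::gain} is the claim. \hfill$\square$

\end{document}
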